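# Exact Detection Boundaries for Multiscale Comparison of Trending Coefficients with Unit-Specific Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when differences between the time-varying coefficients of a fixed number of panel units can be detected if every unit has its own regressors. There are $D$ bounded regressors and $T$ geometrically mixing periods. The common coefficient is Hölder of order $a\in(0,1]$, and the law of the regressors drifts with Hölder order $b\in(0,1]$. We construct a multiscale test that controls the family-wise error rate over all sets of units and a multiscale family of intervals. Under strict exogeneity, it attains the minimax detection boundary for constant differences on windows of polynomial length, with the exact constant wherever the relevant information is positive, apart from finitely many transition scales. If the regressors form $k$ independent blocks, the boundary has up to $k+1$ regimes. In regime $j$, the relevant information is what remains after projecting out all sums of functions of at most $j$ blocks. The usual rate holds for all designs and all $a,b$ if and only if $k>D$. For $k\le D$ there is a worst-case resolution limit $T^{-a-kb+o(1)}$. Consequently, a panel can be demonstrably heterogeneous although no valid procedure can reliably name two units that differ.

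## 1 Introduction

Regression coefficients in economic panels change over time, and they need not change in the same way for every country or firm. Before pooling, one would like to know whether the coefficient curves differ, for which units, and when. Khismatullina and van der Sluis (2025), henceforth KS, answer these questions with a multiscale test. They assume that all units share the same regressors, and they leave the removal of this assumption open.

The assumption matters. With common regressors, subtracting the responses of two units eliminates their common coefficient exactly. With unit-specific regressors, each kernel estimator averages the common curve with its own weights, so two estimators have different targets even under the null. The common curve becomes a nuisance function, and the bias it causes is most damaging on the long intervals that a multiscale test must include.

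In this paper, we find the price of this nuisance. Suppose that the regressors of the units being compared form $k$ independent blocks. For a vector $\theta=(\theta_i)$ of coefficient differences, define
$$\theta'J_j\theta=\inf_f\ \mathbb E\sum_i\{X_i'(\theta_i-f(X))\}^2,\qquad j=0,\dots,k,$$
where $f$ ranges over sums of functions of at most $j$ blocks. Consider a difference $\rho\theta$ on an unknown window of length $n=T^\gamma$, where $2/q<\gamma<1$ and the errors have $q$ moments. Let $j$ be the number of integers $l\in\{1,\dots,k\}$ with $a+lb<\gamma/2$, and assume that no equality occurs. If $\theta'J_j\theta>0$, the minimax detection boundary is
$$n\rho^2\,\theta'J_j\theta=2\sigma^2\log(T/n).\tag{1}$$
Here the errors are strictly exogenous with conditional covariance at most $\sigma^2$ times the identity, and the other assumptions are those in the abstract. One test attains (1) in all regimes.

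Three consequences follow. First, if $a+b\ge1/2$, then $j=0$ at all these scales, and the unknown common curve costs nothing. This covers the Lipschitz coefficients of KS, with arbitrary dependence between units. Second, each independent block adds $b$ to the effective smoothness, and $D+1$ blocks remove the need for smoothness as far as rates are concerned. Third, naming two different units can be polynomially harder than detecting and dating heterogeneity.

The paper builds on three lines of work. The first is multiscale testing. Exact constants for scans go back to Dümbgen and Spokoiny (2001) and Chan and Walther (2013), and our calibration is a weighted Bonferroni scan in the spirit of Walther and Perry (2022). Khismatullina and Vogt (2022) compare trends while keeping the slopes constant. Köhne and Mies (2025) treat nonstationary dependent noise. In these problems, no unknown time-varying slope has to be removed under the null.

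The second is inference in time-varying regressions. Atak et al. (2025) test global homogeneity in panels. Zhang and Wu (2012) and Mies (2023) study a single series. The top information $J_k$ and the condition $k>D$ resemble the analysis of random coefficients in Chamberlain (1992), with units and periods interchanged.

The third is estimation with rough nuisance functions. Products of smoothness errors appear in Robins et al. (2008), Wang et al. (2008) and Newey and Robins (2018), from whom we borrow the use of separate samples for separate nuisances. Bonhomme, Jochmans and Weidner (2024) construct higher-order orthogonal scores in likelihood models. Our lower bound uses correlated priors on two nuisances, as in Robins et al. (2009), and inverts a noise operator, as in Moitra and Saks (2013). To our knowledge, the boundary (1), the exponent $a+kb$ and the re-pairing regression that attains them are new.

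Section 2 sets up the model, Section 3 constructs the test, and Section 4 states the theory. Section 5 turns to identifying the heterogeneous units, and Section 6 concludes. All proofs are in the Appendix.

We end with notation. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. Constants $c,C>0$ do not depend on $T$ and may change between lines. We write $\tilde O(y)$ for a quantity bounded by $C(\log T)^Cy$. An event is *negligible* if its probability is $O(T^{-r})$ for every $r$.

## 2 The model framework

### 2.1 The model

We observe
$$Y_{it}=X_{it}'\beta_{it}+\varepsilon_{it},\qquad \beta_{it}=\beta_i(t/T),\qquad i\le N,\ t\le T,$$
with $X_{it}\in\mathbb R^D$. The numbers $N$ and $D$ are fixed, and $T\to\infty$.

The units are divided into known *sectors*. At each date, the regressors of different sectors are independent, while those within a sector may be arbitrarily dependent. A single sector imposes no restriction and includes common regressors. At the other extreme, each unit is its own sector.

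Fix a set $S$ of at least two units. Label the sectors that meet $S$ by $1,\dots,k$, and let $g(i)$ be the sector of unit $i$. The law of $(X_{it})_{i\in S}$ is a product $P_t=P_t^1\otimes\dots\otimes P_t^k$. Sums over $i$ run over $S$ unless stated otherwise.

### 2.2 Preliminary steps

On a product of $k$ probability spaces, let $E_g$ integrate out factor $g$. A square-integrable function $f$ has the orthogonal Hoeffding decomposition
$$f=\sum_{U\subseteq\{1,\dots,k\}}f_U,\qquad f_U=\prod_{g\in U}(1-E_g)\prod_{g\notin U}E_g\,f.$$
It has *order at most $j$* if $f_U=0$ whenever $|U|>j$. Equivalently, it is a sum of functions of at most $j$ factors each. Let $\mathcal B_j$ be the space of such $\mathbb R^D$-valued functions.

For a product law $P$ and $\theta=(\theta_i)_{i\in S}$, the *information of order $j$* is the quadratic form
$$\theta'J_j(P)\theta=\inf_{f\in\mathcal B_j}\mathbb E_P\sum_i\{X_i'(\theta_i-f(X))\}^2.\tag{2}$$
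For $j=0$, this is $\min_\beta\mathbb E\sum_i\{X_i'(\theta_i-\beta)\}^2$, the information when the common coefficient is constant. For $j=k$, it is $\mathbb E\min_\beta\sum_i\{X_i'(\theta_i-\beta)\}^2$, as one sees by truncating a pointwise minimizer. With common regressors, the two expressions coincide.

**Example 2.1.** Let $X_1,X_2$ be independent and uniform on the sphere of radius $\sqrt D$, with $D\ge2$. Put $\Delta=\theta_1-\theta_2$. The informations of orders $0,1,2$ are
$$\|\Delta\|^2/2,\qquad \|\Delta\|^2/(2D),\qquad 0.$$
For order one, the minimizer is $f=(\theta_1+\theta_2)/2+(X_1X_1'-X_2X_2')\Delta/(2D)$. Indeed, $\sum_iX_iX_i'(\theta_i-f)$ then equals the commutator of $X_1X_1'$ and $X_2X_2'$ applied to $\Delta/(2D)$, which has mean zero given either regressor.

## 3 Testing procedure

### 3.1 Hypothesis formulation

Fix $a\in(0,1]$ and $L\ge1$. For an interval $I$ of periods, let $\mathcal C(I)$ contain the sequences with $\|\beta_t\|\le L$ and $\|\beta_t-\beta_s\|\le L(|t-s|/T)^a$ on $I$. The local null hypotheses are
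$$H_0^S(I):\quad\text{there is }\beta\in\mathcal C(I)\text{ with }\beta_{it}=\beta_t\text{ for all }i\in S,\ t\in I.$$
If every coefficient curve is Hölder, this says that the curves in $S$ agree on $I$. Pairs $S$ give the hypotheses of KS.

### 3.2 Construction of the test statistic

Fix $S$ and an order $j\in\{0,\dots,k\}$, and let $m=\lceil(\log T)^2\rceil$.

**Step 1: batches.** Cut the sample into consecutive *cells* of $(2m+1)m$ periods, dropping an incomplete final cell. The last $m$ periods of each cell are unused. Split the other $2m^2$ periods into $m$ *strands* according to their residue modulo $m$. The first $m$ and the last $m$ periods of a strand form its two *batches*.

**Step 2: re-pairing.** For a batch $\{t_1,\dots,t_m\}$, give $\Omega=\{1,\dots,m\}^k$ the uniform product measure and set
$$x_i(\omega)=X_{i,t_{\omega_{g(i)}}}.$$
Thus $\Omega$ contains all ways of combining the sectors across dates. Its diagonal contains the observed cross-sections. Let $\hat f$ minimize
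$$\sum_{\omega\in\Omega}\sum_i\{x_i(\omega)'(\theta_i-f(\omega))\}^2$$
over the space $\mathcal B_j$ of $\Omega$. The residuals $w_i(\omega;\theta)=x_i(\omega)'(\theta_i-\hat f(\omega))$ are unique and linear in $\theta$. Define vectors $W_{it}\in\mathbb R^{|S|D}$ by
$$\theta'W_{it_l}=w_i((l,\dots,l);\theta).$$

**Step 3: scores.** Let $\hat\Gamma_i$ be the batch average of $X_{it}X_{it}'$. Fix a smooth function $\chi_0$ with values in $[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\chi=\prod_i\chi_0(m\det\hat\Gamma_i)$ if $j<k$, and $\chi=1$ if $j=k$.

Let $\tilde\beta$ be the least squares estimator pooled over $S$ in the *other* batch of the strand. If $\det\hat\Gamma_i<1/m$ for some $i$ in that batch, we call this pilot degenerate and set $\tilde\beta=0$. The score at date $t$ is
$$\psi_t=\chi\sum_iW_{it}(Y_{it}-X_{it}'\tilde\beta).$$

**Step 4: aggregation.** Let $\Psi_c$ be the sum of the scores in cell $c$. With the design smoothness $b$ from (A2) below, put
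$$\kappa_j=T^{-a-(j+1)b}\,\mathbf 1\{j<k\},\qquad r_j=\kappa_je^{\sqrt{\log T}}.$$
For an interval $I$ of $n$ periods, define
$$Z=\sum_{c\subseteq I}\Psi_c,\qquad V=\sum_{c\subseteq I}\Psi_c\Psi_c'+\Big(\frac nm+n^2r_j^2\Big)\mathrm{Id},\qquad \hat Q_j^S(I)=Z'V^{-1}Z.$$
The scores lie in the space $\{\theta:\sum_i\theta_i=0\}$, whose dimension is $p=(|S|-1)D$.

For a pair with common regressors and $j=k=1$, we have $\theta'\psi_t=(\theta_1-\theta_2)'X_t(Y_{1t}-Y_{2t})/2$. This is the score used by KS.

### 3.3 Computation of the critical values

Fix $\gamma_0\in(2/q,1)$, where $q$ is the moment index in (A3). The grid $\mathcal G_T$ consists of the intervals
$$I=\{t:u2^{-l}<t/T\le(u+s)2^{-l}\},\qquad l,s\ge1,\quad u\ge0,\quad u+s\le2^l\le T,$$
with integers $l,s,u$, that contain at least $T^{\gamma_0}$ periods. Give such an interval the weight
$$\nu(I)=\{2^l\,l(l+1)\,s(s+1)\}^{-1},$$
taking the largest value if it has several representations. The weights sum to at most one.

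Let $F$ be the number of pairs $(S,j)$. The critical value $q^S(I)$ is the upper $\alpha\nu(I)/F$ quantile of the $\chi^2_p$ distribution.

### 3.4 The testing procedure

**(T)** For every $S$ and $I\in\mathcal G_T$, reject $H_0^S(I)$ if $\max_{0\le j\le k}\hat Q_j^S(I)>q^S(I)$.

The exponents $a,b$ enter only through $r_j$. If $a+b>1/2$, then $n^2r_j^2=o(n/m)$ and this term can be omitted.

## 4 Theory

### 4.1 Assumptions

Fix $b\in(0,1]$, $q>2$, $\lambda\in(0,1]$ and $\sigma>0$.

- **(A1)** $\|X_{it}\|\le L$, $\|\beta_{it}\|\le L$ and $\mathbb E[X_{it}X_{it}']\succeq\lambda\,\mathrm{Id}$.
- **(A2)** At each date, the regressors of different sectors are independent. For each sector, the Wasserstein-1 distance between its regressor laws at dates $t$ and $s$ is at most $L(|t-s|/T)^b$.
- **(A3)** $\mathbb E[\varepsilon_{it}\mid X_{1t},\dots,X_{Nt}]=0$ and $\mathbb E|\varepsilon_{it}|^q\le L$.
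- **(A4)** The sequence of cross-sections $(X_{it},\varepsilon_{it})_{i\le N}$ is absolutely regular, with coefficient at most $Le^{-\lambda h}$ at lag $h$.
- **(A5)** Given all regressors, the vector of all $NT$ errors has mean zero and covariance at most $\sigma^2\mathrm{Id}$.

Let $\mathcal M$ be the class of models satisfying (A1)–(A4), and let $\mathcal M_\sigma$ be the subclass that also satisfies (A5). Error control needs only $\mathcal M$. This class allows predetermined regressors and errors that are heteroskedastic, nonstationary, and correlated over time and across units. KS allow polynomially decaying dependence, so (A4) is more restrictive in that respect.

For the lower bounds, we take $L$ large enough that $N(0,\sigma^2)$ errors satisfy (A3). We also take $\lambda$ small enough, depending on $N$ and $D$, that the finite designs constructed below satisfy (A1). A *design* is a fixed product law $P$ of the regressors of $S$ that satisfies (A1) with strict eigenvalue inequalities. A *contrast* is a unit vector $\theta$ with $\sum_i\theta_i=0$. A design *interpolates* $\theta$ if some bounded $f$ satisfies $X_i'f(X)=X_i'\theta_i$ almost surely for all $i\in S$.

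### 4.2 Theoretical results

We first describe the informations, which are nonincreasing in $j$ by definition.

**Proposition 4.1.** *Let $P$ be a product law satisfying (A1), and let $\theta$ be a contrast. The constant $c>0$ below depends only on $N,D,L,\lambda$.*

1. *$\theta'J_{k-1}(P)\theta\ge c$.*
2. *If $j<k$ and $\theta'J_j(P)\theta=\theta'J_{j+1}(P)\theta$, then both equal $\theta'J_k(P)\theta$.*
3. *If $k>D$, then $\theta'J_k(P)\theta\ge c$. If $k\le D$, some design interpolates every contrast.*

The informations therefore decrease strictly until they reach their final value. If the final value is zero, all $k+1$ of them are distinct.

**Theorem 4.2 (Family-wise error rate).** *Uniformly over $\mathcal M$, the probability that (T) rejects any true hypothesis $H_0^S(I)$ is at most $\alpha+o(1)$.*

**Theorem 4.3 (Power).** *Fix $S$, $j$ and $\epsilon,c_0>0$. Consider a sequence of models in $\mathcal M_\sigma$ and intervals $I$ of $n\ge2T^{\gamma_0}$ periods on which $\beta_{it}=\beta_t+\delta_{it}$ for $i\in S$, with $\beta\in\mathcal C(I)$. Write $\delta_t=(\delta_{it})_{i\in S}$. For a sequence of unit vectors $\theta$, put*
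$$\mu=\frac1n\sum_{t\in I}\theta'J_j(P_t)\delta_t,\qquad v=\frac1n\sum_{t\in I}\theta'J_j(P_t)\theta.$$
*Assume that $\mu\ge c_0\max_{t\in I}\|\delta_t\|>0$, that $\mu\ge T^\epsilon\kappa_j$, and that*
$$\frac{n\mu^2}{\sigma^2v}\to\infty,\qquad \frac{n\mu^2}{\sigma^2v}\ge(2+\epsilon)\log(T/n).$$
*Then, with probability tending to one, (T) rejects $H_0^S(I')$ for some $I'\subseteq I$.*

For the converse, fix a design $P$ and a contrast $\theta$. Let $\mathcal A(n,\rho)$ contain the models in $\mathcal M_\sigma$ that have an interval $I$ of $n$ periods on which
$$\beta_{it}=\beta_t+\rho\theta_i\ \ (i\in S),\qquad \beta\in\mathcal C(I),\qquad P_t^g\ge(1-T^{-b})P^g\ \ (g\le k).$$
The last inequality, between measures, permits only a vanishing contamination of $P$.

Call a test *valid* if it rejects with probability at most $\alpha+o(1)$, uniformly over the models in $\mathcal M_\sigma$ that satisfy $H_0^S(\{1,\dots,T\})$. Call $\mathcal A(n,\rho)$ *undetectable* if the minimal power over it is at most $\alpha+o(1)$ for every valid test.

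**Theorem 4.4 (Lower bound).** *Fix $\epsilon>0$. The class $\mathcal A(n,\rho)$ is undetectable in each of the following cases.*

1. *$T^{\gamma_0}\le n=o(T)$ and $n\rho^2=O(\log(T/n))$, and for some fixed $j\in\{0,\dots,k\}$,*
$$n\rho^2\theta'J_j(P)\theta\le(2-\epsilon)\sigma^2\log(T/n),$$
*with $\rho\le T^{-a-jb-\epsilon}$ if $j\ge1$.*
2. *$P$ interpolates $\theta$, $\rho\le T^{-a-kb-\epsilon}$, and $n\le T$ is arbitrary.*

*Both statements hold already for independent $N(0,\sigma^2)$ errors and serially independent regressors.*

Together, these results give the main theorem.

**Theorem 4.5 (Exact boundary).** *Let $n=\lfloor T^\gamma\rfloor$ with $\gamma\in(\gamma_0,1)$ and $\gamma/2\notin\{a+b,\dots,a+kb\}$. Put*
$$j=\#\{l\in\{1,\dots,k\}:a+lb<\gamma/2\}.$$
*Assume that $\theta'J_j(P)\theta>0$, which is automatic if $j<k$ or $k>D$. Define*
$$\rho^*=\sigma\sqrt{\frac{2\log(T/n)}{n\,\theta'J_j(P)\theta}}.$$
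*For every $\epsilon\in(0,1)$, the class $\mathcal A(n,(1-\epsilon)\rho^*)$ is undetectable. Uniformly over $\mathcal A(n,(1+\epsilon)\rho^*)$, the test (T) rejects $H_0^S$ on a subinterval of the affected window with probability tending to one.*

In Example 2.1, the constant in $\rho^*$ jumps by the factor $\sqrt D$ when $\gamma$ crosses $2(a+b)$.

**Corollary 4.6 (Rates over all designs).** *Let $n=\lfloor T^\gamma\rfloor$ with $\gamma\in(\gamma_0,1]$. Consider models in $\mathcal M_\sigma$ with $\beta_{it}=\beta_t+\rho\theta_i$ on an interval $I$ of $n$ periods, where $\beta\in\mathcal C(I)$ and $\theta$ is a contrast.*

1. *If $k>D$ or $a+kb>\gamma/2$, then (T) is consistent whenever $n\rho^2/\log(eT/n)\to\infty$.*
2. *If $k\le D$ and $a+kb\le\gamma/2$, then for each $\epsilon>0$, (T) is consistent whenever $\rho\ge T^{-a-kb+\epsilon}$. For some design, $\mathcal A(n,T^{-a-kb-\epsilon})$ is undetectable.*

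## 5 Identifying the heterogeneous units

A rejection for a small set of units is more informative than a rejection for a large one. The next result shows that there is a limit to how small the set can be, even when the true coefficients are constant and all other units are observed.

**Proposition 5.1.** *Let each unit be its own sector. Suppose that $2\le k\le D$, $k<N$ and $a+kb<1/2$. There is a sequence of models in $\mathcal M_\sigma$, with observations that are i.i.d. over time and constant, pairwise distinct coefficients, such that:*

1. *With probability tending to one, (T) rejects homogeneity of every set of $k+1$ units.*
2. *Let $S$ be any set of $k$ units, and take any procedure whose family-wise error rate is at most $\alpha+o(1)$ uniformly over $\mathcal M_\sigma$. The probability that it rejects homogeneity of any subset of $S$, on any interval, is at most $\alpha+o(1)$.*

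For $k=2$, every triple is found to be heterogeneous, but no given pair can be declared different with probability above $\alpha+o(1)$. Clustering by valid pairwise tests can therefore miss heterogeneity that the data clearly reveal.

## 6 Conclusion

Multiscale comparison of trending coefficients does not require common regressors. Its difficulty is governed by the Hoeffding order of the functions that a rough common coefficient can imitate, and one test attains the resulting boundary.

The results are asymptotic. The calibration is conservative, and the batch sizes were chosen for the proofs rather than for short samples. We have not determined the constants at the transitions $\gamma=2(a+lb)$, or the design-specific rate in the last regime when $\theta'J_k(P)\theta=0$ but $P$ does not interpolate $\theta$. Polynomially decaying dependence also remains to be treated.

## Appendix A. Proofs

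Besides the inequalities of Hoeffding and Bernstein, we use three known facts.

**(F1)** Take $R$ successive blocks of observations separated by lags of at least $m$. Under (A4), their joint law is within $RLe^{-\lambda m}$ in total variation of the product of their laws. This follows by induction from the definition of absolute regularity (cf. Yu, 1994). For $R\le T$, the bound is smaller than every power of $1/T$.

**(F2)** (Zaitsev, 1987, Theorem 1.1.) Let $\xi_c\in\mathbb R^p$ be independent and centered, with $\|\xi_c\|\le\tau$. Let $G$ be centered Gaussian with the covariance of $\sum_c\xi_c$. For $x,\eta>0$,
$$\mathbb P\Big(\big\|\sum_c\xi_c\big\|>x\Big)\le\mathbb P(\|G\|>x-\eta)+C_pe^{-\eta/(C_p\tau)}.$$

**(F3)** (von Bahr and Esseen, 1965.) Independent centered variables satisfy $\mathbb E|\sum_l\xi_l|^r\le2\sum_l\mathbb E|\xi_l|^r$ for $1\le r\le2$.

The next two lemmas contain the main work and are proved in Appendix B. Their remainders are uniform over the stated classes.

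**Lemma A.1.** *In a model from $\mathcal M$, each $\Psi_c$ is a linear combination of the responses at the used dates of its cell. The coefficients depend only on the regressors at those dates and are $\tilde O(1)$.*

*Suppose that $c\subseteq I$ and that $\beta_{it}=\beta_t+\delta_{it}$ on $I$, with $\beta\in\mathcal C(I)$ and $\|\delta_t\|\le\rho$. Then, with sums over the used dates of the cell,*
$$\mathbb E\Psi_c=\sum_tJ_j(P_t)\delta_t+o(m^2\rho)+\tilde O(\kappa_j+T^{-1}).\tag{A.1}$$
*Under (A5), every unit vector $\theta$ also satisfies*
$$\mathbb E(\theta'\Psi_c)^2\le\sigma^2\sum_t\theta'J_j(P_t)\theta+o(m^2)+\tilde O(\rho^2).\tag{A.2}$$

For the lower bounds, put $A=T^{-a}/(\log T)^2$ and $B=T^{-b}/\log T$. Let $\zeta\in\mathbb R^D$ have independent logistic coordinates of scale $A$.

**Lemma A.2.** *Fix a design $P$, an order $1\le j\le k$, a bounded $f\in\mathcal B_j$ and $\epsilon>0$. Let $\rho\le T^{-a-jb-\epsilon}$. For large $T$, there is a pair $(\xi,\beta)$ with $\xi\sim P$ and the following property. Given $(\xi,\beta)$, draw the sectors $X^g$ independently from*
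$$(1-B)P^g+B\,\mathrm{Dirac}(\xi^g).\tag{A.3}$$
*Then $X\sim P$, and $\beta-\rho f(X)$ is independent of $X$ and distributed as $\zeta$.*

### Proof of Theorem 4.2

**Step 1: truncation and independence.** Let $M=T^{1/q}\log T$, and replace $\varepsilon_{it}$ by $\varepsilon_{it}\mathbf 1\{|\varepsilon_{it}|\le M\}$. With probability $1-O((\log T)^{-q})$, this changes no observation. Denote the resulting cell sums by $\bar\Psi_c$. By Lemma A.1 and (A3),
$$\|\bar\Psi_c\|=\tilde O(M),\qquad \mathbb E\|\bar\Psi_c\|^2=\tilde O(1),$$
$$\mathbb E\|\bar\Psi_c-\Psi_c\|=\tilde O(T^{-1+1/q}),\qquad \mathbb E\|\bar\Psi_c-\Psi_c\|^2=\tilde O(M^{2-q}).\tag{A.4}$$
By (F1), we may treat the cells as independent. From now on, $Z$, $V$ and $\hat Q$ are computed from the $\bar\Psi_c$.

**Step 2: the normalizing matrix.** Each entry of $V-\mathbb EV$ is a sum of independent centered terms of size $\tilde O(M^2)$, with total variance $\tilde O(nM^2)$. Since $n\ge T^{\gamma_0}$ and $\gamma_0>2/q$, Bernstein's inequality gives
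$$\|V-\mathbb EV\|=\tilde O(M\sqrt n)\le T^{-c}n/m\tag{A.5}$$
outside a negligible event. Put
$$V_0=\sum_c\operatorname{Cov}(\bar\Psi_c)+(n/m+n^2r_j^2)\mathrm{Id}.$$
As $\mathbb EV\succeq V_0$, (A.5) implies $V\succeq(1-T^{-c})V_0$.

**Step 3: the tail probability.** Suppose that $H_0^S(I)$ holds. By (A.1) with $\rho=0$ and by (A.4),
$$\|V_0^{-1/2}\mathbb EZ\|=\tilde O\big(e^{-\sqrt{\log T}}+T^{1/q-1/2}\big)\le1/m$$
for large $T$. The vectors $\xi_c=V_0^{-1/2}(\bar\Psi_c-\mathbb E\bar\Psi_c)$ lie in a space of dimension $p$. They are bounded by $T^{-c}$, and their sum has covariance at most the identity.

Let $x=q^S(I)^{1/2}$. Then $x\le C\sqrt{\log T}$, because $\nu(I)\ge T^{-4}$ for large $T$. Step 2 and (F2) with $\eta=1/m$ give
$$\mathbb P(\hat Q_j^S(I)>x^2)\le\mathbb P(\chi_p>x-3/m)+O(T^{-3}),$$
where $\chi_p$ is the square root of a $\chi_p^2$ variable. The hazard rate of $\chi_p$ at $y\ge0$ is at most that of a standard normal variable, hence at most $1+y$. The first term on the right is therefore at most
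$$e^{3(1+x)/m}\,\alpha\nu(I)/F=(1+o(1))\,\alpha\nu(I)/F.$$
Summing over the $O(T^2)$ tests proves the theorem. ∎

### Proof of Theorem 4.3

Put $\rho=\max_t\|\delta_t\|$. Taking $f=0$ in (2) shows that $\|J_j(P_t)\|\le L^2$. By Cauchy–Schwarz, $c_0^2\rho^2\le\mu^2\le vL^2\rho^2$. Hence $v$ is bounded above and away from zero, and $\mu\ge T^{-1/2}$ for large $T$.

Fix a small $\eta>0$ and choose $l$ with $\eta n/2<T2^{-l}\le\eta n$. Let $I'$ be the largest interval of level $l$ inside $I$. It belongs to $\mathcal G_T$, and
$$\nu(I')^{-1}\le C_\eta(T/n)\log^2(eT/n).$$
The chi-square tail then gives
$$q^S(I')\le(2+\eta)\log(T/n)+C_\eta.\tag{A.6}$$

Apply Step 1 of the previous proof. The used dates of the cells in $I'$ omit at most $(2\eta+o(1))n$ periods of $I$. By (A.1) and (A.4),
$$\theta'\mathbb EZ\ge(1-C\eta)n\mu$$
for large $T$, with $C$ independent of $\eta$. By (A.2) and (A.4), the variance of $\theta'Z$ is at most
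$$s_T^2=(1+o(1))\sigma^2nv+T^{-c}n^2\mu^2.$$
By (A.5) and $\mu\ge T^\epsilon\kappa_j$, the same bound holds for $\theta'V\theta$ with probability tending to one.

Let $z=n\mu/s_T$. Cauchy–Schwarz and Chebyshev's inequality yield
$$\hat Q_j^S(I')^{1/2}\ge\frac{\theta'Z}{(\theta'V\theta)^{1/2}}\ge(1-C\eta)z-O_p(1).$$
Now $z^{-2}=(1+o(1))\sigma^2v/(n\mu^2)+T^{-c}$. Thus $z\to\infty$, and (A.6) gives
$$q^S(I')/z^2\le(2+\eta)/(2+\epsilon)+o(1).$$
For small $\eta$, the right side is eventually below $(1-C\eta)^2$ by a fixed margin. ∎

### Proof of Theorem 4.4

We construct priors on the null and the alternative whose data distributions merge. The errors are independent $N(0,\sigma^2)$ throughout. Units outside $S$ have zero coefficients and i.i.d. regressors that satisfy (A1) and are independent of everything else.

**Step 1: the priors.** In case 1, choose a bounded $f\in\mathcal B_j$ whose value in (2) is within $\eta$ of the infimum. This is possible because bounded functions are dense in $\mathcal B_j$. In case 2, take the interpolating function and set $j=k$. Put $w_i(x)=x_i'(\theta_i-f(x))$.

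Under the null prior, the regressors are i.i.d. with law $P$, and $\beta_{it}=\zeta_t$ for independent copies $\zeta_t$ of $\zeta$.

Under the alternative prior, choose one of $R=\lfloor T/n\rfloor$ disjoint windows $I_l$ of length $n$ uniformly at random. Outside this window, proceed as under the null. Inside it, set $\beta_{it}=\beta_t+\rho\theta_i$, with $\beta_t$ chosen as follows.

- If $j=0$, then $f$ is constant. Take $\beta_t=\zeta_t-\rho f$ and keep the regressor law $P$.
- If $j\ge1$, draw $(\xi_t,\beta_t)$ independently over $t$ from Lemma A.2 applied to $-f$. Use the regressor laws (A.3).

Logistic tails give $\max_t\|\zeta_t\|=O_p(A\log T)=o_p(T^{-a})$. When $j\ge1$, we also have $\rho=o(T^{-a})$. Hence, with probability tending to one, the common coefficient satisfies the Hölder condition on the whole sample under the null, and on the window under the alternative. The laws (A.3) are within Wasserstein distance $CB=o(T^{-b})$ of each other and of $P^g$, and they dominate $(1-B)P^g$. So both priors give probability $1-o(1)$ to the required classes.

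**Step 2: the likelihood ratio.** After integrating out the priors, the pairs $(X_t,\zeta_t)$ are i.i.d. with the same law under both hypotheses. Here $\zeta_t=\beta_t+\rho f(X_t)$ on the window. Given the window $I_l$, the responses under the alternative are
$$Y_{it}=X_{it}'\zeta_t+\rho w_i(X_t)\mathbf 1\{t\in I_l\}+\varepsilon_{it}.$$
Under the null, the middle term is absent. In case 2 it vanishes anyway, so the two data distributions are equal.

In case 1, reveal the $\zeta_t$, which can only help a test. The likelihood ratio is
$$\Lambda=\frac1R\sum_{l=1}^Re^{G_l-v_l/2},\qquad v_l=\frac{\rho^2}{\sigma^2}\sum_{t\in I_l}\sum_iw_i(X_t)^2.$$
Under the null and given the regressors, the $G_l$ are independent $N(0,v_l)$. If $\eta$ is small, Hoeffding's inequality shows that
$$\max_lv_l\le(2-\epsilon/2)\log(T/n)$$
with probability tending to one. On this event, (F3) gives
$$\mathbb E\big[|\Lambda-1|^{1+s}\mid X\big]\le CR^{-s}(T/n)^{s(1+s)(1-\epsilon/4)},$$
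which tends to zero for small fixed $s>0$. Thus $\Lambda\to1$ in probability, and hence in $L^1$. The total variation distance tends to zero, so the average power of a valid test is at most $\alpha+o(1)$. ∎

### Proofs of Theorem 4.5 and Corollary 4.6

In Theorem 4.5, we have $\rho^*=T^{-\gamma/2+o(1)}$. If $j\ge1$, then $a+jb<\gamma/2$, so Theorem 4.4(1) gives the lower bound.

On the window of a model in $\mathcal A(n,\rho)$, we have $P_t\ge(1-T^{-b})^kP$. By (2), this implies $J_j(P_t)\succeq(1-T^{-b})^kJ_j(P)$. If $j<k$, then $a+(j+1)b>\gamma/2$. Theorem 4.3 therefore applies with $\delta_t=\rho\theta$ and $\mu=\rho v$. It holds along every sequence of such models, which gives uniformity.

For the consistency claims in Corollary 4.6, apply Theorem 4.3 with $j=k$ if $k>D$, and with $j=k-1$ otherwise. Proposition 4.1 bounds $v$ away from zero in both cases. The lower bound follows from Proposition 4.1(3) and Theorem 4.4(2). ∎

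### Proof of Proposition 5.1

Choose $ND$ unit vectors in $\mathbb R^D$, any $D$ of which are linearly independent. Assign $D$ of them to each unit, and draw its regressors uniformly from these, independently over units and dates. Fix distinct vectors $\theta_i$, and let $\beta_{it}=\rho\theta_i$, where
$$\rho=T^{-s},\qquad a+kb<s<\min\{1/2,\ a+(k+1)b\}.$$
Let
$$\varepsilon_{it}=e_{it}+\sum_{S\ni i,\ |S|=k}X_{it}'\zeta_t^S,$$
with independent $e_{it}\sim N(0,\sigma^2/2)$ and independent copies $\zeta_t^S$ of $\zeta$. For large $T$, this model belongs to $\mathcal M_\sigma$.

For a set of $k+1$ units, apply Theorem 4.3 with order $k$ on the whole sample. Proposition 4.1(1) and the choice of $s$ verify its conditions. This proves the first claim.

Now fix $S$ with $|S|=k$. Its regressors are always linearly independent and take finitely many values. So a bounded $f$ satisfies $X_i'f(X)=X_i'\theta_i$ for $i\in S$. The responses of these units depend on $\rho\theta_i$ and $\zeta_t^S$ only through $X_{it}'(\rho f(X_t)+\zeta_t^S)$.

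By Lemma A.2 with $j=k$, we can replace $\rho f(X_t)+\zeta_t^S$ by a common coefficient $\beta_t$, and the regressor laws of $S$ by (A.3), without changing the law of the data. Given all $(\xi_t,\beta_t)$, the resulting model lies in $\mathcal M_\sigma$ and satisfies $H_0^S(\{1,\dots,T\})$, with probability tending to one. Family-wise error control in these models proves the second claim. ∎

## Appendix B. Additional proofs

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. For a family $w=(w_i)$, they include a sum over $i$.

**Lemma B.1.** *On a product of $k$ probability spaces, let $x_i$ depend only on factor $g(i)$, and let every factor be used by some $i$. Suppose that $\|x_i\|\le L$ and $\mathbb E[x_ix_i']\succeq\lambda_0\mathrm{Id}$, with $0<\lambda_0\le1$. For any $\theta$ and $f\in\mathcal B_{k-1}$, the residuals $w_i=x_i'(\theta_i-f)$ satisfy*
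$$\|f-\mathbb Ef\|_2+\max_i\|\theta_i-\mathbb Ef\|\le C\lambda_0^{-k/2}\|w\|_2.$$

*Proof.* Let $U$ be a nonempty proper subset of $\{1,\dots,k\}$. Choose $g\notin U$ and a unit $i$ in sector $g$. The orthogonal projection
$$\prod_{h\in U}(1-E_h)\prod_{h\notin U\cup\{g\}}E_h$$
commutes with multiplication by $x_i$. It maps $w_i$ to $-x_i'(f_U+f_{U\cup\{g\}})$. Since $f_U$ is independent of $x_i$,
$$\sqrt{\lambda_0}\,\|f_U\|_2\le\|w\|_2+L\|f_{U\cup\{g\}}\|_2.$$
The top component of $f$ is zero. Downward induction on $|U|$ gives $\|f-\mathbb Ef\|_2\le C\lambda_0^{-(k-1)/2}\|w\|_2$. Finally,
$$\sqrt{\lambda_0}\,\|\theta_i-\mathbb Ef\|\le\|w\|_2+L\|f-\mathbb Ef\|_2.\qquad∎$$

Taking $\theta=0$ gives
$$\|f\|_2\le C\lambda_0^{-k/2}\|(x_i'f)_i\|_2,\qquad f\in\mathcal B_{k-1}.\tag{B.1}$$
In particular, the infimum in (2) is attained when $j<k$.

### Proof of Proposition 4.1

For a contrast, $1\le\sum_i\|\theta_i-\mathbb Ef\|^2$. Part 1 therefore follows from Lemma B.1.

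For part 2, let $f$ attain the information of order $j$. By assumption, it also minimizes over $\mathcal B_{j+1}$. Hence $h=\sum_iX_iX_i'(\theta_i-f)$ is orthogonal to $\mathcal B_{j+1}$. But $h$ itself has order at most $j+1$, so $h=0$. Thus $f$ is a pointwise minimizer.

For part 3, first let $k>D$. Some two units in different sectors satisfy $\|\theta_i-\theta_l\|\ge c$. Extend them to $D+1$ units from distinct sectors. Let $\Delta$ be the determinant of the matrix with rows $(X_i',X_i'\theta_i)$ for these units. Column operations and Hadamard's inequality give
$$\Delta^2\le C\min_\beta\sum_i\{X_i'(\theta_i-\beta)\}^2.$$
The determinant is linear in each $X_i$. By independence and (A1), $\mathbb E\Delta^2$ is at least $\lambda^{D+1}$ times its value for independent standard Gaussian regressors.

That value is a fixed semidefinite quadratic form in the $D+1$ vectors $\theta_i$. It vanishes only if $\Delta$ is the zero polynomial. If $\theta_i\ne\theta_l$, take $X_i=X_l=\theta_i-\theta_l$ and let the other regressors complete this vector to a basis. Then $\Delta\ne0$. So the form vanishes only when all $D+1$ vectors are equal, which gives the bound.

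Now let $k\le D$. Choose $kD$ unit vectors, any $D$ of which are linearly independent, and assign $D$ to each sector. In each sector, give one randomly chosen unit of $S$ a randomly chosen vector, and give the other units zero. The $k$ nonzero regressors are linearly independent and take finitely many values. This design interpolates every contrast. ∎

### Moments within a batch

Put $H_t=\sum_iW_{it}X_{it}'$.

**Lemma B.2.** *Under (A1), $\|W_{it}\|=\tilde O(1)$. Suppose also that (A2) holds and that the regressors at different dates of a batch are independent. For each date $t$ in the batch, each unit vector $\theta$ and each $\delta=(\delta_i)$:*

- *(a) $\|\mathbb E[\chi H_t]\|=\tilde O(T^{-(j+1)b})$ if $j<k$, and $H_t=0$ if $j=k$.*
- *(b) $\mathbb E[\chi\sum_iW_{it}X_{it}'\delta_i]=J_j(P_t)\delta+o(\|\delta\|)$.*
- *(c) $\mathbb E\sum_i(\chi\theta'W_{it})^2\le\theta'J_j(P_t)\theta+o(1)$.*
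- *(d) $\mathbb E\|\chi\sum_sH_s'\theta\|^2\le Cm$, where $s$ runs over the batch.*

*Proof.* Norms and inner products refer to $\Omega$. Write $w=w(\cdot\,;\theta)$ and $h=\sum_iw_ix_i$. Comparison with $f=0$ gives $\|w\|_2\le L$, so $|w_i(\omega)|\le Lm^{k/2}$. The normal equations say that
$$h\perp\mathcal B_j.\tag{B.2}$$
Also, $H_{t_l}'\theta=h(l,\dots,l)$.

If $j=k$, the regression is solved separately at each $\omega$. Then $h=0$, and (b) and (c) hold without remainders. Assume from now on that $j<k$.

**Step 1: smoothness.** Let $y^g$ collect the regressors of sector $g$ in the batch. Where all $\det\hat\Gamma_i>1/(2m)$, the smallest eigenvalue of each $\hat\Gamma_i$ is at least $c/m$.

Express the regression in an orthonormal basis of $\mathcal B_j$, which does not depend on the data. Its normal matrix has dimension $\tilde O(1)$ and entries quadratic in $y$. By (B.1), its inverse is $\tilde O(1)$ on this region. The region contains the support of $\chi$. Consequently, $\chi W_{it}$ and all its derivatives up to order $k$ are $\tilde O(1)$ on the convex set where every regressor has norm at most $L$.

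Let $\pi^g$ be the law of $y^g$, and let $\bar\pi^g=(P_t^g)^{\otimes m}$. The dates of a batch differ by at most $m^2$. By (A2), there are couplings $(y^g,\bar y^g)$ of these laws, independent across $g$, with
$$\mathbb E\|y^g-\bar y^g\|=\tilde O(T^{-b}).\tag{B.3}$$

**Step 2: proof of (a).** Let $t=t_l$ and $\Phi(y)=\chi H_t'\theta$. Expand
$$\mathbb E\Phi=\sum_U\int\Phi\ d\Big(\bigotimes_{g\in U}(\pi^g-\bar\pi^g)\otimes\bigotimes_{g\notin U}\bar\pi^g\Big).$$
Permuting the dates within one sector leaves $\chi$ unchanged and only relabels the array $h$. Each $\bar\pi^g$ is invariant under such permutations. In the term indexed by $U$, we may therefore replace $h(l,\dots,l)$ by the average of $h$ over
$$\{\omega:\omega_g=l\text{ for all }g\in U\}.$$
If $|U|\le j$, the indicator of this set has order at most $j$. The average is then zero by (B.2).

If $|U|\ge j+1$, the term is the expectation of a $|U|$-fold mixed difference of $\Phi$ under the couplings. Step 1 bounds it by
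$$\tilde O(1)\prod_{g\in U}\mathbb E\|y^g-\bar y^g\|=\tilde O(T^{-(j+1)b}).$$

**Step 3: proof of (c) and (d).** By Step 1 and (B.3), replacing all $\pi^g$ by $\bar\pi^g$ changes the expectations in (c) and (d) by $\tilde O(T^{-b})$. The same holds in (b) when $\|\delta\|=1$. So we may assume that the batch is i.i.d. with law $P_t$. By permutation invariance, a diagonal point can then be replaced inside expectations by a uniform point of $\Omega$.

Let $f^*$ attain $\mathcal J=\theta'J_j(P_t)\theta$. Put $w_i^*=x_i'(\theta_i-f^*(x))$ and $h^*=\sum_iw_i^*x_i$, evaluated at the regressors $x(\omega)$. Each $x(\omega)$ has law $P_t$, so
$$\mathbb E\|w^*\|_2^2=\mathcal J=\mathbb E\langle(x_i'\theta_i)_i,w^*\rangle.$$
Moreover, $\omega\mapsto f^*(x(\omega))$ has order at most $j$. Hence $\|w\|_2\le\|w^*\|_2$, which proves (c).

For (d), two distinct diagonal points can likewise be replaced by a uniform pair $(\omega,\omega')$ that differs in every coordinate. By (B.2), the sum of $h(\omega)'h(\omega')$ over all pairs is zero. The pairs that share a coordinate contribute at most $(k/m)|\Omega|^2\|h\|_2^2$ in absolute value. The remaining pairs make up at least half of all pairs for large $m$. Each cross term in (d) is therefore at most $C/m$, and each square term is at most $C$. This proves (d).

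**Step 4: proof of (b).** Define the symmetric matrix $\hat J$ by $\theta'\hat J\theta=\|w(\cdot\,;\theta)\|_2^2$. Permutation invariance and the normal equations show that the left side of (b) is $\mathbb E[\chi\hat J]\delta$. Step 3 gives $\theta'\mathbb E[\chi\hat J]\theta\le\mathcal J$. It remains to prove a matching lower bound.

Let $\mathcal E$ be the event that $\hat\Gamma_i\succeq(\lambda/2)\mathrm{Id}$ for all $i$. Its complement is negligible by Hoeffding's inequality. On $\mathcal E$, we have $\chi=1$ for large $T$, and $\|\hat f\|_2\le C$ by (B.1). Furthermore,
$$\|w\|_2^2\ge2\langle w,w^*\rangle-\|w^*\|_2^2=2\langle(x_i'\theta_i)_i,w^*\rangle-2\langle\hat f,h^*\rangle-\|w^*\|_2^2.\tag{B.4}$$

Fix $U$ with $|U|\le j$. Average $h^*(\omega)$ over the coordinates outside $U$, keeping those in $U$ fixed. By the population normal equations, each term has conditional mean zero given the regressors indexed by the fixed coordinates. Two terms that differ in every coordinate outside $U$ are conditionally independent. The other pairs form a fraction at most $k/m$. So the average has second moment at most $C/m$.

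The projection of $h^*$ onto the space $\mathcal B_j$ of $\Omega$ therefore has expected squared norm at most $C/m$. Hence $\mathbb E[\mathbf 1_{\mathcal E}|\langle\hat f,h^*\rangle|]\le Cm^{-1/2}$. Multiply (B.4) by $\mathbf 1_{\mathcal E}$ and take expectations to obtain
$$\theta'\mathbb E[\chi\hat J]\theta\ge\mathcal J-Cm^{-1/2}-C\,\mathbb P(\mathcal E^c)^{1/2}.$$
Both bounds hold for every unit vector $\theta$, which proves (b). ∎

### Proof of Lemma A.1

When the pilot is nondegenerate, its Gram matrix $G=\sum_{i,t}X_{it}X_{it}'$ satisfies $G\succeq c\,\mathrm{Id}$. Together with $\|W_{it}\|=\tilde O(1)$, this proves the first assertion. By (F1) and Hoeffding's inequality, outside a negligible event the pilot is nondegenerate and $G\succeq(m\lambda/2)\mathrm{Id}$.

To compute $\mathbb E\psi_t$, replace the observations in its strand by independent ones with the same marginals. The second moment of $\psi_t$ is $\tilde O(1)$ under both laws. By (F1) and Cauchy–Schwarz, its mean changes by $O(T^{-1})$.

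Under the new law, the two batches are independent. By (A3), the errors have mean zero given all regressors in the strand. Thus
$$\mathbb E\psi_t=\mathbb E\Big[\chi\sum_iW_{it}X_{it}'\delta_{it}\Big]+\mathbb E[\chi H_t]\,(\beta_t-\mathbb E\tilde\beta).$$
A nondegenerate pilot reproduces constant coefficients, and a strand spans at most $2m^2$ periods. Hence $\|\beta_t-\mathbb E\tilde\beta\|=\tilde O(T^{-a}+\rho)$. Parts (a) and (b) of Lemma B.2 now give (A.1).

For (A.2), work under the original law. Write $\theta'\Psi_c$ as the sum of its value when all errors are zero and the noise term
$$\sum_{i,t}(\chi\theta'W_{it}-p_{it})\varepsilon_{it},$$
where the weights $p_{it}$ come from the pilots. By (A5), the two parts are orthogonal. The first is $\tilde O(T^{-a}+\rho)$ when no pilot is degenerate, and $\tilde O(1)$ otherwise. Its second moment is therefore $o(1)+\tilde O(\rho^2)$.

Consider a batch used as a pilot, and let $d=\chi\sum_sH_s'\theta$ be computed in the other batch of its strand. If the pilot is nondegenerate, then $p_{it}=d'G^{-1}X_{it}$, so $\sum_{i,t}p_{it}^2=d'G^{-1}d$. Otherwise the $p_{it}$ are zero. Lemma B.2(d) and (F1) show that $\mathbb E\sum_{i,t}p_{it}^2\le C$ for each batch. A cell has $2m$ batches.

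By Lemma B.2(c), (F1) and Minkowski's inequality,
$$\mathbb E\sum_{i,t}(\chi\theta'W_{it}-p_{it})^2\le\Big\{\Big(\sum_t\theta'J_j(P_t)\theta+o(m^2)\Big)^{1/2}+C\sqrt m\Big\}^2.$$
The right side equals $\sum_t\theta'J_j(P_t)\theta+o(m^2)$. Multiplying by $\sigma^2$, as (A5) allows, proves (A.2). ∎

### Proof of Lemma A.2

Let $\xi\sim P$, and draw $X$ from (A.3). Then $X\sim P$, and the pair $(\xi,X)$ is exchangeable. For bounded $u$, we therefore have $\mathbb E[u(\xi)\mid X]=Ku(X)$, where
$$K=\prod_g\{E_g+B(1-E_g)\}.$$
This operator has the inverse $K^{-1}u=\sum_UB^{-|U|}u_U$. If $u$ has order at most $r$, then
$$\|K^{-1}u\|_\infty\le3^kB^{-r}\|u\|_\infty.\tag{B.5}$$

Choose a version of $f$ that is everywhere a sum of bounded functions of at most $j$ sectors. Let $\varphi$ be the density of $\zeta$, and define
$$\varphi(z\mid\xi)=K^{-1}\big[\varphi(z-\rho f(\cdot))\big](\xi).$$
This integrates to one in $z$, because $K^{-1}1=1$. We show that it is nonnegative.

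The derivatives of $\varphi$ of order $l$ are bounded by $C_lA^{-l}\varphi$. Also, $\varphi(z+y)\le C\varphi(z)$ for $\|y\|\le A$. Since $\rho=o(A)$, Taylor's formula gives
$$\frac{\varphi(z-\rho f(x))}{\varphi(z)}=1+\sum_{l=1}^ku_l(x,z),\qquad |u_l|\le C(\rho/A)^l.$$
For $l<k$, the term $u_l(\cdot,z)$ is a polynomial of degree $l$ in $f$, so it has order at most $lj$. The remainder $u_k(\cdot,z)$ has order at most $k\le kj$. By (B.5),
$$\sup_{z,\xi}\Big|\frac{\varphi(z\mid\xi)}{\varphi(z)}-1\Big|\le C\sum_{l=1}^k\Big(\frac{\rho}{AB^j}\Big)^l\to0.$$
So $\varphi(\cdot\mid\xi)$ is a probability density for large $T$.

Draw $\beta$ from this density, independently of $X$ given $\xi$. The conditional density of $\beta$ given $X$ is then
$$K[\varphi(z\mid\cdot)](X)=\varphi(z-\rho f(X)),$$
which is the assertion. ∎
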